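# Divide-and-Conquer with Polylogarithmic Batches: The Sharp Limit of Global Bias-Correction for General Nonparametric Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot divide-and-conquer (DC) averages statistics computed on separate batches. Because averaging does not reduce bias, existing guarantees for such averages in nonparametric regression typically require the batch size to be a power of the total sample size $n$. This paper determines the batch size that is actually needed. Consider location-scale regression with a $d$-dimensional covariate, smoothness $\beta$ and an unknown design density. An average of local statistics can attain the pooled pointwise rate if and only if the batch size is at least of order $(\log n)^{1+d/\beta}$. It can reproduce the efficient pooled estimator if and only if the batch size is of larger order. The proposed estimator needs no pilot communication and no knowledge of the error law, which may be asymmetric and have infinite variance. The lower bounds cover arbitrary local statistics and hold for every sufficiently regular error law, even when it is known. The same rate threshold governs all nonlinear analytic functions of conditional moments. When the design density is known, efficient estimation of the mean is possible exactly when the batch size tends to infinity.

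## 1 Introduction

### 1.1 Problem setup and article frame

In one-shot DC, $n$ observations are split among $M$ machines. Each machine reduces its batch of $k=n/M$ observations to one number, and a center forms a weighted sum. The sum reduces the variance, but any bias shared by the machines remains.

Chen and Lin (2022) studied this difficulty for nonparametric regression with asymmetric errors. They give different quantile levels to different machines and match the weights to the levels, so that the leading bias cancels in the sum. For a scalar covariate and twice differentiable functions, they obtain the pooled rate $n^{-2/5}$ for $M=O(n^{4/15})$, with weights that depend on the error law. Their work raises the following question.

- *If the local statistics may be designed freely, how many machines can be used before their sum loses the rate or the efficiency of the best pooled estimator? Can this limit be reached when the error law is unknown, asymmetric and heavy-tailed?*

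A natural guess is $M\approx n^{4/5}$, since beyond that point most machines have no observation in the optimal kernel window. We show that the answer is $M\approx n/(\log n)^{3/2}$.

Section 2 constructs the estimator, and Section 3 states the upper and lower bounds. Section 4 specifies the pilot estimations carried out inside each machine. All proofs are in the Appendix.

### 1.2 Related works

Most limits on the number of machines concern a particular local estimator. Zhang, Duchi and Wainwright (2015) treat kernel ridge regression, and Volgushev, Chao and Cheng (2019) treat quantile regression. Shang and Cheng (2017) prove that $M\asymp n^{2\beta/(2\beta+1)}$ is sharp for averaged smoothing splines under an equispaced design. Chang, Lin and Wang (2017) reach $M\asymp n^{2\beta/(2\beta+d)}$ for local averages with $\beta\le1$. They remove this restriction by letting the center discard empty batches and renormalize, so that the final estimator is no longer a sum of local statistics. Polynomial restrictions also appear in the recent analysis of weighted averaging by Tepavčević, Jakovetić and Savić (2026). A different literature limits the number of transmitted bits and allows an arbitrary center (Zhu and Lafferty, 2018; Zaman and Szabó, 2022).

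Local composite quantile regression was introduced by Kai, Li and Zou (2010) and extended to asymmetric errors by Sun, Gai and Lin (2013). For pooled data, optimal combinations of quantiles can approach the information bound (Zhao and Xiao, 2014). Adaptation to an unknown error law goes back to Stone (1975) and Bickel (1982), and Jin, Su and Xiao (2015) treat heteroscedastic nonparametric regression.

Several of our tools have precedents:

- Estimating a power series by products of independent factors is a standard device (see Blanchet, Chen and Glynn, 2015).
- Truncation to a hyperbolic cross is due to Smolyak (1963). It is used in multi-index Monte Carlo (Haji-Ali, Nobile and Tempone, 2016) and for higher-order influence functions (Robins et al., 2017).
- Observation-dependent bandwidths appear in Abramson (1982), and score estimation through integration by parts in Cox (1985).
- Lower bounds based on correlated random signs in two functions appear in Robins et al. (2009). Here the correlated perturbations are placed at different resolutions.

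### 1.3 Main contributions

For $\beta=2$ and $d=1$, the setting of Chen and Lin, we obtain the following necessary and sufficient conditions.

| | Pooled rate | Oracle efficiency |
|---|---|---|
| Design density unknown | $M=O\big(n/(\log n)^{3/2}\big)$ | $M=o\big(n/(\log n)^{3/2}\big)$ |
| Design density known | every $M\le n$ | $M=o(n)$ |

The results have four main features.

1. *Sharpness.* The necessary conditions apply to every sum of local statistics, whatever bias-correction it uses.
2. *Efficiency.* The estimator matches the efficient pooled estimator that knows the error law, although no machine knows that law.
3. *Robustness to heavy tails.* A moment of order $(2\beta+d)/(\beta+d)$ suffices, which is $5/3$ in the case above. This exponent cannot be lowered, even with pooled data.
4. *Generality.* The rate threshold holds for all nonlinear analytic functions of conditional moments, such as the log-odds in binary regression.

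### 1.4 Notations

Fix $\beta>0$ and $d\ge1$, and put
$$r_n=n^{-\frac{\beta}{2\beta+d}},\qquad \Lambda_n=(\log n)^{1+d/\beta},\qquad a=\frac{\beta}{\beta+d},\qquad p=1+a .$$
The bandwidth is $h=c_hn^{-1/(2\beta+d)}$ for a fixed $c_h>0$, and $K_h=h^{-d}K(\cdot/h)$.

For a function $g$ on $\mathcal X=[-1/2,1/2]^d$, write $\|g\|_\beta\le R$ if there is a polynomial $P_g$ of degree less than $\beta$, with coefficients in $[-R,R]$, such that
$$|g(x)-P_g(x)|\le R|x|^\beta\qquad\text{on }\mathcal X .$$
The constants $c,C>0$ may change from line to line. They do not depend on $n$, on $k$ or on the member of the model class. All constructions are for sufficiently large $n$.

## 2 Methodology

### 2.1 Model and data sets

The observations are i.i.d. copies of $(X,Y)$, where
$$Y=m(X)+\sigma(X)\varepsilon. \tag{1}$$
The covariate has density $f_X$ on $\mathcal X$. The error is independent of $X$, has law $F$ and satisfies $\mathbb E\varepsilon=0$. Since its variance may be infinite, we fix the scale by $\mathbb E|\varepsilon|=1$. The target is the value of $m$ at an interior point, taken to be $0$.

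Machine $i$ holds $\mathcal D_i=\{(X_{ij},Y_{ij})\}_{j\le k}$. An **averaging estimator** is any statistic
$$T=\sum_{i=1}^M T_i(\mathcal D_i), \tag{2}$$
where the $T_i$ are measurable real functions that may differ among machines. This class contains the quantile-matched composite of Chen and Lin for all nonrandom weights, levels and bandwidths.

### 2.2 The optimal weights

Suppose that $F$ has a density $f$ with finite information for location and scale. Define
$$S_1(e)=-\frac{f'(e)}{f(e)},\qquad S_2(e)=eS_1(e)-1,\qquad b_F=-\frac{\mathbb ES_1S_2}{\mathbb ES_2^2},$$
$$V_F=\frac1{\mathbb E(S_1+b_FS_2)^2},\qquad \psi_F=V_F(S_1+b_FS_2).$$
The two scores have mean zero. They are linearly independent, because $(c_1+c_2e)f(e)$ cannot be constant unless $c_1=c_2=0$.

A composite of quantile estimators with signed weight measure $\omega$ has influence function
$$\psi(e)=\int\frac{\tau-1\{e\le F^{-1}(\tau)\}}{f(F^{-1}(\tau))}\,\omega(d\tau).$$
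The matching conditions of Chen and Lin, $\int d\omega=1$ and $\int F^{-1}d\omega=0$, become
$$\mathbb E\psi S_1=1,\qquad \mathbb E\psi S_2=0. \tag{3}$$
For smooth compactly supported $\psi$, they read $\mathbb E\psi'(\varepsilon)=1$ and $\mathbb E\varepsilon\psi'(\varepsilon)=0$. By the Cauchy–Schwarz inequality, (3) implies $\mathbb E\psi^2\ge V_F$, with equality at $\psi_F$.

Our benchmark is therefore the infeasible pooled quantity
$$\widetilde m=\int K_hm+\frac{\sigma(0)}{nf_X(0)}\sum_{i,j}K_h(X_{ij})\psi_F(\varepsilon_{ij}). \tag{4}$$
For $\beta=2$ it has the leading bias of the local linear estimator, while $V_F$ replaces the error variance.

### 2.3 Two-window composite estimator and bias correction

Let $W$ be a second kernel and $H$ a bandwidth slightly larger than $h$. Write
$$\int K_hm=\int W_Hm+\int(K_h-W_H)m. \tag{5}$$
The first term involves a wide window, so we can afford to estimate it inefficiently, provided that we do so almost without bias. The kernel in the second term annihilates polynomials of degree less than $\beta$. It therefore tolerates a large bias in the transformed responses, provided that this bias is nearly a polynomial in $x$.

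For the second term, machine $i$ uses its first $k_0=\lfloor\sqrt k\rfloor$ observations to compute polynomial pilots $\check f_i,\check m_i,\check\sigma_i$ for $f_X,m,\sigma$. It also computes a score $\check\psi_i$ that approximately satisfies (3). These pilots are defined in Section 4.1. The machine then forms
$$\widehat m_i^{\,\rm c}=\frac1{k-k_0}\sum_{j>k_0}(K_h-W_H)(X_{ij})\Psi_i(X_{ij},Y_{ij}),\qquad 
\Psi_i(x,y)=\frac{\check\sigma_i(x)}{\check f_i(x)}\check\psi_i\Big(\frac{y-\check m_i(x)}{\check\sigma_i(x)}\Big). \tag{6}$$
With the estimator $\widehat m_i^{\,\rm w}$ of the first term defined below, the global estimator is
$$\widehat m=\frac1M\sum_{i=1}^M\big(\widehat m_i^{\,\rm w}+\widehat m_i^{\,\rm c}\big). \tag{7}$$

### 2.4 The choices of levels and bandwidths

Fix a small constant $h_0\in(0,1/2)$. Let $H=h_02^{-J}$, where $J$ is the largest integer for which $H\ge h(\log k)^{1/(4\beta)}$. Put
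$$\Delta_0=W_{h_0},\qquad \Delta_s=W_{h_02^{-s}}-W_{h_02^{1-s}}\quad(s\ge1).$$

We also cut the response into layers. Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. With $y_j=2^{(\beta+d)j}$, set
$$\varphi_0(y)=y\chi(y),\qquad \varphi_j(y)=y\{\chi(y/y_j)-\chi(y/y_{j-1})\}\quad(j\ge1).$$
Then $\sum_j\varphi_j(y)=y$, and at most two terms are nonzero. With $R$ as in Assumption 1 below, define for $l\ge0$
$$\xi_l=\sum_{s=0}^{\min(l,J)}\Delta_s(X)\varphi_{l-s}(Y),\qquad 
\zeta_l=1\{l=0\}-\frac{\Delta_l(X)}{2R}1\{l\le J\}. \tag{8}$$
At a given level $l$, a large response $y$ is thus smoothed with a bandwidth proportional to $|y|^{1/(\beta+d)}$. The expectations of the two sequences sum respectively to
$$\nu=\int W_Hf_Xm,\qquad u=1-\frac1{2R}\int W_Hf_X .$$
We will estimate
$$\frac{\nu}{\int W_Hf_X}=\frac1{2R}\sum_{D\ge1}\nu u^{D-1}.$$

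To estimate a product of $D$ factors, split the batch into $D$ groups of size $N=\lfloor k/D\rfloor$. Let $\bar\xi_{q,l}$ be the mean over group $q$ of the level-$l$ variable belonging to factor $q$. With $t=h^{-(\beta+d)}/k$, put
$$U=\sum_{\boldsymbol l\in\mathcal L}\prod_{q=1}^D\bar\xi_{q,l_q},\qquad 
\mathcal L=\Big\{\boldsymbol l\in\{0,1,\dots\}^D:\ \prod_{q=1}^D\max\Big(1,\frac{2^{(\beta+d)l_q}}N\Big)\le t\Big\}. \tag{9}$$
Let $U_{i,D}$ be this statistic on machine $i$, using $(\xi_l)$ for the first factor and $(\zeta_l)$ for the others. Finally, set
$$\widehat m_i^{\,\rm w}=\frac1{2R}\sum_{D=1}^{\lceil4R^2\log n\rceil}U_{i,D}. \tag{10}$$
If $k>\Lambda_n^2$, the machine computes (10) on as many disjoint sub-batches of size $\lfloor\Lambda_n^2\rfloor$ as it can, and averages the results.

When only the rate is of interest, we use $\widehat m_0=M^{-1}\sum_i\widehat m_i^{\,\rm w}$, with $J$ the largest integer for which $H\ge h$.

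## 3 Theoretical Properties

### 3.1 Regularity conditions

**Assumption 1.** For a known $R\ge2$, the norms $\|f_X\|_\beta,\|m\|_\beta,\|\sigma\|_\beta$ are at most $R$, and $f_X(0)\ge1/R$ and $\inf\sigma\ge1/R$. The resulting class of laws is denoted by $\mathcal P(F)$. The kernels $K,W$ are bounded, are supported in the unit ball and integrate to one. The moments of $K$ with degree in $[1,\beta)$ vanish, as do those of $W$ with degree in $[1,\beta]$.

**Assumption 2.** $\mathbb E|\varepsilon|^p<\infty$, where $p=(2\beta+d)/(\beta+d)$.

**Assumption 3.** $F$ has an absolutely continuous density $f$ with $\int(1+e^2)f'(e)^2/f(e)\,de<\infty$.

**Assumption 4.** The density $f$ is positive and, for some $\delta>0$,
$$\|f(\cdot-v)/f-1-vS_1\|_{L^2(F)}=O(|v|^{1+\delta})\qquad(v\to0).$$

Assumption 4 is used only in Theorem 2. It holds for normal, Laplace, logistic and Student laws, and for finite normal mixtures.

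An estimator $T$ has the **oracle property** if
$$\sup_{\mathcal P(F)}\mathbb E(T-\widetilde m)^2=o(r_n^2).$$
This implies
$$\sqrt{nh^d}\Big(T-\int K_hm\Big)\overset d\to N\Big(0,\ \frac{\sigma^2(0)V_F}{f_X(0)}\int K^2\Big).$$

### 3.2 Asymptotic properties

The optimal pooled rate in this setting is $r_n$ (Stone, 1980). The first theorem shows that polylogarithmic batches suffice. Neither of its estimators uses $F$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\liminf k/\Lambda_n>0$, then $\sup_{\mathcal P(F)}\mathbb E\{\widehat m_0-m(0)\}^2=O(r_n^2)$.*

*(ii) If Assumption 3 also holds and $k/\Lambda_n\to\infty$, then $\widehat m$ has the oracle property.*

Both conditions on $k$ are necessary.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold. Consider all averaging estimators, including those that use $F$.*

*(i) For large $n$ and $1\le k\le\Lambda_n^2$,*
$$\inf_T\sup_{\mathcal P(F)}\mathbb E\{T-m(0)\}^2\ge c\,r_n^2\Big(\frac{\Lambda_n}k\Big)^{\frac{2\beta}{2\beta+d}}. \tag{11}$$

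*(ii) If $\liminf k/\Lambda_n<\infty$, no averaging estimator has the oracle property.*

**Remark 1.** The target is the ratio of $f_Xm$ to $f_X$. A perturbation of $f_X$ at resolution $2^{-l}$ interacts with a perturbation of $f_Xm$ at resolution $2^{-(L-l)}$, and the interaction has size $2^{-\beta L}$ for every $l$. About $L$ such interactions can be aligned. An averaging estimator can detect their alignment only through the roughly $nk$ pairs of observations that share a machine. The resulting error is $L(nkL)^{-\beta/(2\beta+d)}$ with $L\asymp\log n$, which explains $\Lambda_n$.

**Remark 2.** The alternatives in the proof are homoscedastic and infinitely differentiable. For $\beta=2$, their second derivatives are uniformly bounded. Theorem 2 concerns the class (2). It does not restrict a center that may, for example, divide one sum by another.

Knowledge of the design removes the ratio and changes both thresholds.

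**Theorem 3.** *Let Assumptions 1 and 2 hold, and restrict $\mathcal P(F)$ to one known design density.*

*(i) For every $k\ge1$, an averaging estimator not using $F$ has maximal risk $O(r_n^2)$.*

*(ii) Under Assumption 3, an averaging estimator with the oracle property exists if and only if $k\to\infty$. It can be chosen not to use $F$.*

### 3.3 Asymptotic mean square error for nonlinear functionals

The threshold $\Lambda_n$ is not specific to model (1). Let the observations be copies of $(X,Z)$, where $Z$ is a random vector, and put
$$\theta(x)=f_X(x)\,\mathbb E(Z\mid X=x).$$
For a compact set $\Theta$, let $\mathcal Q$ consist of the laws for which $\theta(0)\in\Theta$, every coordinate of $\theta$ has norm $\|\cdot\|_\beta\le R$, and $f_X(x)\mathbb E(|Z|^2\mid X=x)\le R$.

**Theorem 4.** *Let $G$ be real analytic on a neighborhood of $\Theta$.*

*(i) If $\liminf k/\Lambda_n>0$, an averaging estimator of $G(\theta(0))$ has maximal risk $O(r_n^2)$ over $\mathcal Q$.*

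*(ii) Suppose that $\nabla^2G(\theta^0)\ne0$ at an interior point $\theta^0$ of $\Theta$, and that $R\ge(1+|\theta^0|)^2$. Then the lower bound (11) holds for $G(\theta(0))$ over $\mathcal Q$, even if $X$ is known to be uniform.*

In particular, the threshold can reappear in model (1) with a known design when the target is a quantile.

**Corollary 5.** *Let Assumption 1 hold, and let $F$ be known with a finite fourth moment. If $\liminf k/\Lambda_n>0$, an averaging estimator of the conditional quantile $m(0)+\sigma(0)F^{-1}(\tau)$ has maximal risk $O(r_n^2)$. If $F$ is normal, $\tau\ne1/2$ and $\beta>d/2$, then (11) holds for this target, even under a known uniform design.*

### 3.4 Asymptotic relative efficiency

When the error variance is finite, $\psi(e)=e$ satisfies (3). At their respective optimal bandwidths, the efficiency of (4) relative to the pooled least squares smoother with kernel $K$ is therefore
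$$\{\operatorname{Var}(\varepsilon)/V_F\}^{2\beta/(2\beta+d)}\ge1 .$$
This requires no symmetry. By (3) and Jensen's inequality, no matched quantile composite with a common bandwidth has a smaller variance factor, even if its levels differ among machines.

The next theorem compares our results with *all* pooled estimators. Part (i) uses the one-sided criterion of Huber (1968) and the two-point argument of Donoho (1994). Part (ii) adapts a standard construction for heavy-tailed means (Devroye et al., 2016).

**Theorem 6.** *(i) Let Assumptions 1 and 3 hold, with $\beta\le2$ and $R\ge|b_F|$. Take $K=K_0/\int K_0$, where $K_0(x)=(1-|x|^\beta)_+$. Let $\mathcal P_n'\subset\mathcal P(F)$ be defined by $f_X\equiv1$, $|m-P_m|\le|x|^\beta$ and $|\sigma(0)-1|\le1/\log n$. Every sequence of pooled estimators satisfies*
$$\liminf_n\ \sup_{\mathcal P'_n}\ \max_\pm\ \mathbb P\big[\pm\{T_n-m(0)\}\ge h^\beta\big]\ge\Phi(-z),\qquad z^2=\frac{c_h^{2\beta+d}}{V_F}\int K_0^2,$$
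*where $\Phi$ is the standard normal distribution function. Equality holds for every estimator with the oracle property.*

*(ii) Let $1\le p'<p$. For every sequence of pooled estimators, there is a fixed law in some $\mathcal P(F)$, with $F$ satisfying Assumption 3 and $\mathbb E|\varepsilon|^{p'}<\infty$, under which $T_n-m(0)$ is not $O_p(r_n)$.*

For $\beta=2$, the kernel in part (i) is the Epanechnikov kernel.

## 4 Practical Implementation

### 4.1 Pilot estimations

All steps here use only the first $k_0$ observations of one machine, whose index is omitted. For multi-indices with $|\alpha|<\beta$, fix bounded functions $Q_\alpha$ supported in the unit ball such that $\int Q_\alpha(x)x^{\alpha'}dx=1\{\alpha=\alpha'\}$ whenever $|\alpha'|<\beta$. Define
$$\Pi_\ell[Z](x)=\sum_{|\alpha|<\beta}\Big(\frac x\ell\Big)^\alpha\frac1{k_0\ell^d}\sum_{j\le k_0}Q_\alpha(X_j/\ell)Z_j .$$
Let $\ell_1=k_0^{-c_1}$ and $\ell_2=k_0^{-c_2}$. Here $c_1>0$ is small and $c_2>0$ is small relative to $c_1$, both depending only on $\beta$ and $d$.

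1. Compute successively
$$\check f=\Pi_{\ell_1}[1],\qquad \check m=\Pi_{\ell_1}[Y]/\check f,\qquad \check\sigma=\Pi_{\ell_2}\big[|Y-\check m(X)|\big]/\check f .$$
Quotients are power series truncated to degree less than $\beta$. After each step, clip the coefficients to $[-R,R]$, and clip the constant terms of $\check f$ and $\check\sigma$ to $[1/R,R]$.

2. Let $\check{\mathbb E}$ denote the empirical mean over the residuals $\{Y_j-\check m(0)\}/\check\sigma(0)$ with $|X_j|\le\ell_2$. If there are none, set $\check\psi=0$.

3. Put $\gamma=\log k$. Let $\mathcal F_k$ consist of the smooth functions supported in $[-\gamma,\gamma]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil+2$ are bounded by $\gamma$. Choose $\check\psi\in\mathcal F_k$ measurably to minimize, within $1/\gamma$,
$$\check{\mathbb E}\psi^2+\gamma\Big[(\check{\mathbb E}\psi)^2+(\check{\mathbb E}\psi'-1)^2+\{\check{\mathbb E}\,e\psi'(e)\}^2\Big]. \tag{12}$$

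### 4.2 The entire estimation procedure

Each machine computes its pilots, evaluates (6) and (10), and sends their sum. The center averages these $M$ numbers.

Membership in $\mathcal L$ depends only on the number of indices with $2^{(\beta+d)l_q}>N$ and on their sum. Thus (9) can be evaluated by a recursion over $q$, at a cost polynomial in $\log n$.

The procedure uses $\beta$ and $R$. Its tuning is chosen to reach the asymptotic thresholds, and we make no claim about its performance at moderate sample sizes.

## Appendix A. Lemmas and Proofs

Let $0<\rho<1$, $C_0>0$ and $0\le w_l\le1$. A sequence $(\xi_l)_{l\ge0}$ of functions of one observation is an *expansion* of the number $\sum_l\mathbb E\xi_l$ if
$$\sum_l|\mathbb E\xi_l|\le\rho,\qquad |\mathbb E\xi_l|\le C_0w_l2^{-\beta l},\qquad 
\operatorname{Var}\Big(\sum_lc_l\xi_l\Big)\le C_0\sum_lc_l^2w_l2^{dl} \tag{13}$$
for every finitely supported sequence $(c_l)$. Put
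$$\bar w_n=\sum_lw_l\min\{(2^lh)^{-\beta},(2^lh)^d\}.$$
This quantity is always bounded.

**Lemma 7.** *Let Assumptions 1 and 2 hold, and let $h_0$ be sufficiently small, depending only on $\beta,d,R,W$. There are constants $C_0,C_1$ and weights $w_l$, common to all laws in $\mathcal P(F)$, such that the sequences*
$$(\xi_l/C_1),\qquad(\zeta_l),\qquad\big(\xi_l/\{C_1f_X(X)\}\big)$$
*built from (8) are expansions of $\nu/C_1$, $u$ and $\int W_Hm/C_1$, with $\rho=1-1/(4R^2)$. If $H/h\to\infty$, then $\bar w_n\to0$.*

*Proof.* The moment conditions on $W$ give
$$\Big|\int\Delta_sg-g(0)1\{s=0\}\Big|\le C\|g\|_\beta(h_02^{-s})^\beta, \tag{14}$$
with $C$ independent of $h_0$. Hence $\sum_l|\mathbb E\zeta_l|\le1-1/(2R^2)+Ch_0^\beta$. Fix $h_0$ so that this is at most $\rho$, and so that $f_X\ge1/(2R)$ on $|x|\le h_0$.

For $s\le s'$ we have $|\int\Delta_s\Delta_{s'}|\le\|\Delta_s\|_\infty\|\Delta_{s'}\|_1\le C2^{d(s+s')/2}2^{-d(s'-s)/2}$. The Schur test gives
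$$\int\Big(\sum_sc_s\Delta_s\Big)^2\le C\sum_sc_s^22^{ds}. \tag{15}$$
Thus $(\zeta_l)$ is an expansion for any weights with $w_l=1$ for $l\le J$.

The pair $(m(x),\sigma(x))$ lies in a fixed rectangle $[-C,C]\times[1/R,C]$. For $(v_1,v_2)$ in this rectangle, $v_1+v_2\varepsilon$ can belong to the support of $\varphi_j$ only if $cy_j\le1+|\varepsilon|\le Cy_j$. Let $\pi_j$ be the probability of the latter event, and put $\kappa_j=y_j^p\pi_j$. Assumption 2 gives $0<\sum_j\kappa_j<\infty$.

Since $|\varphi_j^{(q)}|\le C_qy_j^{1-q}$, all derivatives of $B_j(v_1,v_2)=\mathbb E\varphi_j(v_1+v_2\varepsilon)$ of orders $0,\dots,\lceil\beta\rceil$ are bounded by $Cy_j\pi_j=C2^{-\beta j}\kappa_j$. Expand $B_j$ about $(m(0),\sigma(0))$ to degree $\lceil\beta\rceil-1$. At $(m(x),\sigma(x))$, the remainder is $O(2^{-\beta j}\kappa_j|x|^\beta)$. Using $\|g_1g_2\|_\beta\le C\|g_1\|_\beta\|g_2\|_\beta$, we obtain
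$$\|f_XB_j(m,\sigma)\|_\beta\le C2^{-\beta j}\kappa_j.$$
We also have $\mathbb E\{\varphi_j(Y)^2\mid X\}\le Cy_j^2\pi_j=C2^{dj}\kappa_j$.

Set $w_l=\sum_{j\ge\max(l-J,0)}\kappa_j/\sum_{j\ge0}\kappa_j$. By (14), $|\mathbb E\xi_l|\le Cw_l2^{-\beta l}$. At most two layers are nonzero at once, so (15) yields
$$\mathbb E\Big(\sum_lc_l\xi_l\Big)^2\le C\sum_j2^{dj}\kappa_j\sum_{s\le J}c_{s+j}^22^{ds}\le C\sum_lc_l^2w_l2^{dl}.$$
Moreover, $\sum_l\xi_l=W_H(X)Y$, and the expectations may be summed by dominated convergence. Dividing by a large $C_1$ gives (13). The same argument applies to $\xi_l/f_X(X)$.

Finally, the terms of $\bar w_n$ with $2^{-l}\ge\sqrt{hH}$ sum to $O((h/H)^{d/2})$. If $H/h\to\infty$, then $l-J\to\infty$ uniformly over the remaining terms, so their weights tend to zero. ∎

The next lemma produces the threshold in the upper bounds.

**Lemma 8.** *Suppose that $c\Lambda_n\le k\le\Lambda_n^2$ and $D\le C\log n$. Let $U$ be the statistic (9) built from expansions of $u_1,\dots,u_D$ with common $\rho,C_0,(w_l)$. There are $\rho_1<1$ and a bounded sequence $e_n$, neither depending on $D$, such that*
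$$\Big|\mathbb EU-\prod_qu_q\Big|+\frac{\mathbb EU^2}t\le e_n\rho_1^Dh^\beta. \tag{16}$$
*If $k/\Lambda_n\to\infty$ and $\bar w_n\to0$, one can take $e_n\to0$.*

*Proof.* Put $b_{q,l}=|\mathbb E\xi_{q,l}|$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_lc_l\bar\xi_{q,l}\Big)^2\le\sum_lc_l^2\big(b_{q,l}+C_0w_l2^{dl}/N\big).$$
The groups are independent, and Kronecker products preserve the order of positive semidefinite matrices. Therefore
$$\mathbb EU^2\le\sum_{\boldsymbol l\in\mathcal L}\prod_q\big(b_{q,l_q}+C_0w_{l_q}2^{dl_q}/N\big),\qquad 
\Big|\mathbb EU-\prod_qu_q\Big|\le\sum_{\boldsymbol l\notin\mathcal L}\prod_qb_{q,l_q}.$$

An index belongs to $\mathcal L$ exactly when $\prod_{q\in\mathcal I}(2^{(\beta+d)l_q}/N)\le t$ for every subset $\mathcal I$ of the factors. In the first bound, expand the product according to the set $\mathcal I$ of factors contributing their second term. In the second bound, sum over the sets $\mathcal I$ that violate the constraint, and use $b_{q,l}\le C_0w_l2^{-\beta l}$ for $q\in\mathcal I$. In both cases, each factor outside $\mathcal I$ sums to at most $\rho$. The left side of (16) is thus at most
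$$\sum_{j=0}^D\binom Dj\rho^{D-j}C_0^j\Gamma_j,\qquad 
\Gamma_j=\sum_{l_1,\dots,l_j\ge0}\Big(\prod_{q=1}^j w_{l_q}\Big)\min\Big\{2^{-\beta|\boldsymbol l|},\frac{2^{d|\boldsymbol l|}}{N^jt}\Big\}, \tag{17}$$
where $|\boldsymbol l|=\sum_ql_q$.

We have $N\ge k/(2D)\ge c(\log n)^{d/\beta}\to\infty$. It follows that
$$\Gamma_0\le1/t=kh^d\,h^\beta=o(h^\beta),\qquad \Gamma_1\le2D\bar w_nh^\beta. \tag{18}$$

For $j\ge2$, define $s_*$ by $2^{(\beta+d)s_*}=N^jt$. When $|\boldsymbol l|=s$, the minimum in (17) is at most
$$(N^jt)^{-a}2^{-\min(\beta,d)|s-s_*|}.$$
Such indices correspond to $(j-1)$-tuples with sum at most $s$. For any $y\ge1$, their number is at most
$$e^{s/y}\Big(\sum_{l\ge0}e^{-l/y}\Big)^{j-1}\le e^{s/y}(2y)^{j-1}.$$
Fix $\epsilon>0$ and take $y=\epsilon N^a$, which tends to infinity. Summing over $s$ gives, for large $n$,
$$\Gamma_j\le C(Nt)^{-a}(2\epsilon)^{j-1}e^{s_*/y}.$$

Put $\lambda_n=(\Lambda_n/k)^a=(\log n)/k^a$. We have $(Nt)^{-a}\le2Dh^\beta$ and $s_*\le C(j\log N+\log n)$, while $(\log N)/y\to0$. Hence, for large $n$ and with $C$ independent of $\epsilon$,
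$$\Gamma_j\le CDh^\beta(4\epsilon)^{j-1}\exp(C\lambda_nD^a/\epsilon).$$
Since $\binom Dj\le D^2\binom{D-2}{j-2}$, the terms of (17) with $j\ge2$ sum to at most
$$C\epsilon\,h^\beta D^3(\rho+4C_0\epsilon)^{D-2}\exp(C\lambda_nD^a/\epsilon). \tag{19}$$

Choose $\epsilon_0$ and $\rho_1$ with $\rho+4C_0\epsilon_0<\rho_1<1$. Because $a<1$ and $\lambda_n$ is bounded, (19) at $\epsilon=\epsilon_0$ is at most $C\rho_1^Dh^\beta$. If $\lambda_n\to0$, then for each fixed $\epsilon\le\epsilon_0$ it is eventually at most $C\epsilon\rho_1^Dh^\beta$. Together with (18), this proves both claims. ∎

**Lemma 9.** *Let Assumptions 1–3 hold and let $k\to\infty$. Uniformly over $\mathcal P(F)$, there is a pilot event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Ck^{-c}$ on which the coefficients of $(\check f,\check m,\check\sigma)$ are within $Ck^{-c}$ of those of $(P_{f_X},P_m,P_\sigma)$, and*
$$|\mathbb E_F\check\psi|+|\mathbb E_F\check\psi'-1|+|\mathbb E_F\varepsilon\check\psi'|\le C\gamma^{-1/2},\qquad \|\check\psi-\psi_F\|_{L^2(F)}=o(1). \tag{20}$$
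*Here $\mathbb E_F$ integrates over a new error, with the pilot held fixed.*

*Proof.* For $Z=1$, $Y$ and $|Y-P_m(X)|$, the function $f_X(x)\mathbb E(Z\mid X=x)$ has bounded norm $\|\cdot\|_\beta$. Its Taylor polynomial is that of $f_X$, $f_Xm$ and $f_X\sigma$, respectively.

The coefficient of $x^\alpha$ in $\Pi_\ell[Z]$ has bias $O(\ell^{\beta-|\alpha|})$. Its mean absolute deviation is $O(\ell^{-\beta-d}k_0^{1/p-1})$, by the inequality $\mathbb E|\sum Z_j|^p\le2\sum\mathbb E|Z_j|^p$ for independent centered variables (von Bahr and Esseen, 1965). Division of truncated series is Lipschitz on bounded sets when the constant term of the denominator is at least $1/R$, and clipping does not increase the error. For small $c_1$, Markov's inequality proves the claim for $\check f$ and $\check m$.

Replacing $P_m$ by $\check m$ changes the coefficients of $\Pi_{\ell_2}[|Y-P_m(X)|]$ by at most $C\ell_2^{-\beta-d}$ times the coefficient error of $\check m$. For small $c_2$, this proves the claim for $\check\sigma$.

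Outside an event of probability $Ck^{-c}$, at least $k^c$ residuals enter (12), and each has the form $v_j+v_j'\varepsilon_j$ with $|v_j|+|v_j'-1|\le Ck^{-c}$. For $\psi\in\mathcal F_k$, the functions $\psi,\psi^2,\psi',e\psi'$ are supported in $[-\gamma,\gamma]$. Their Lipschitz constants and total variations are at most $C\gamma^C$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the selected errors, conditionally on the covariates. With probability at least $1-Ck^{-c}$, criterion (12) then differs from its population version by $o(1)$, uniformly over $\mathcal F_k$.

The function $\psi_F$ has mean zero and satisfies (3). These are three continuous linear constraints on $L^2(F)$, and $C_c^\infty$ is dense in that space. Hence $\psi_F$ is a limit of $C_c^\infty$ functions that satisfy the constraints exactly. Each such function eventually belongs to $\mathcal F_k$. The population criterion at $\check\psi$ is therefore at most $V_F+o(1)$. This gives the first part of (20), and also
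$$\|\check\psi-\psi_F\|_{L^2(F)}^2=\mathbb E_F\check\psi^2-2V_F(\mathbb E_F\check\psi'+b_F\mathbb E_F\varepsilon\check\psi')+V_F=o(1).\qquad∎$$

**Lemma 10.** *Under the conditions of Lemma 9,*
$$\sup_{\mathcal P(F)}\mathbb E\Big(\frac1M\sum_i\widehat m_i^{\,\rm c}+\int W_Hm-\widetilde m\Big)^2=o(r_n^2).$$

*Proof.* Condition on one pilot. Write $\vartheta=(f_X,m,\sigma)$, let $P$ be its vector of Taylor polynomials, and let $\check\vartheta=(\check f,\check m,\check\sigma)$. Define
$$\Xi(x,v)=\frac{v_1\check\sigma(x)}{\check f(x)}\int\check\psi\Big(\frac{v_2-\check m(x)+v_3e}{\check\sigma(x)}\Big)dF(e).$$
The conditional mean of (6) is $\int(K_h-W_H)(x)\,\Xi(x,\vartheta(x))\,dx$.

Consider $|x|\le H$ and bounded $v$ with $v_3\ge1/(2R)$. All derivatives of $\Xi$ up to order $\lceil\beta\rceil+1$ are then bounded by $C\gamma^C$, because $\check\psi\in\mathcal F_k$. On $\mathcal G$, split $\Xi(x,\vartheta(x))$ into three terms.

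- The term $\Xi(x,\check\vartheta(x))=\check\sigma(x)\mathbb E_F\check\psi$ is a polynomial of degree less than $\beta$.
- The difference $\Xi(x,P(x))-\Xi(x,\check\vartheta(x))$ has derivatives of size $O(\gamma^Ck^{-c})$ up to order $\lceil\beta\rceil$. It is a polynomial of degree less than $\beta$ plus $O(\gamma^Ck^{-c}|x|^\beta)$.
- By (20),
$$\nabla_v\Xi(x,\check\vartheta(x))=\Big(\frac{\check\sigma}{\check f}\mathbb E_F\check\psi,\ \mathbb E_F\check\psi',\ \mathbb E_F\varepsilon\check\psi'\Big)=(0,1,0)+O(\gamma^{-1/2}).$$
The same estimate holds on the segment from $P(x)$ to $\vartheta(x)$, which is within $Ck^{-c}$ of $\check\vartheta(x)$. Hence
$$\Xi(x,\vartheta(x))-\Xi(x,P(x))=m(x)-P_m(x)+O(\gamma^{-1/2}|x|^\beta).$$

The kernel $K_h-W_H$ annihilates all these polynomials. On $\mathcal G$, the conditional mean of (6) is therefore $\int(K_h-W_H)m+O(\gamma^{-1/2}H^\beta)$. Off $\mathcal G$, the same decomposition gives the error $O(\gamma^CH^\beta)$. The mean square of the conditional bias is at most
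$$CH^{2\beta}(\gamma^{-1}+\gamma^Ck^{-c})=O(\gamma^{-1/2}h^{2\beta}).$$
By Jensen's inequality, the same bound holds for its average over machines.

Next put $\Psi^*=\sigma(0)\psi_F(\varepsilon)/f_X(0)$. Lemma 9 and the bounds defining $\mathcal F_k$ give
$$\sup_{|x|\le H}\mathbb E\{(\Psi_i(X,Y)-\Psi^*)^2\mid X=x\}=o(1),$$
where the expectation includes the pilot. Consequently,
$$\mathbb E\{(K_h-W_H)\Psi_i-K_h\Psi^*\}^2=o(h^{-d})+O(H^{-d})=o(h^{-d}).$$
Given all the pilots, these differences are independent across the $n'=M(k-k_0)$ remaining observations. Their average has expected conditional variance $o(r_n^2)$.

Finally, the averages of $K_h\Psi^*$ over these $n'$ observations and over all $n$ observations differ by a centered variable with variance $(1/n'-1/n)O(h^{-d})=o(r_n^2)$. ∎

We now construct the alternatives for the lower bounds. Let $k\le\Lambda_n^2$. Choose a smooth function $g$, supported in the unit ball, with $g=1$ on $|x|\le1/2$ and $\int g=0$. Put $g_l(x)=2^{-\beta l}g(2^lx)$. These functions are orthogonal, because $g_l$ is constant on the support of $g_{l'}$ whenever $l'>l$.

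Let $L$ be the smallest integer with
$$2^{(2\beta+d)L}\ge nk\log n .$$
For fixed $0<\epsilon_1<\epsilon_2<1/2$, let $I=\mathbb Z\cap[\epsilon_1L,\epsilon_2L]$. With independent uniform signs $\eta=(\eta_l)_{l\in I}$ and a small constant $c_0$, define
$$A_\eta=c_0\sum_{l\in I}\eta_lg_l,\qquad B_\eta=c_0\sum_{l\in I}\eta_lg_{L-l}.$$
Only levels with $2^{-l}\le2|x|$ contribute to $A_\eta(x)-A_\eta(0)$, and similarly for $B_\eta$. Thus $\|A_\eta\|_\beta+\|B_\eta\|_\beta\le Cc_0$. Both functions are uniformly $O(n^{-c})$.

If $\phi$ is continuously differentiable near zero, flipping one sign at a time and applying the mean value theorem gives
$$\mathbb E_\eta\{B_\eta(0)\phi(A_\eta(0))\}=\delta_n\{\phi'(0)+o(1)\},\qquad 
\delta_n=c_0^2|I|2^{-\beta L}\asymp r_n\Big(\frac{\Lambda_n}k\Big)^{\frac\beta{2\beta+d}}. \tag{21}$$

**Lemma 11.** *Under $P_0$, let $X$ be uniform on $\mathcal X$, and let $(S,S')$ be square integrable and independent of $X$. Suppose that*
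$$\frac{dP_\eta^\pm}{dP_0}=1+A_\eta(X)S\pm B_\eta(X)S'+\varrho_\eta^\pm,\qquad \|\varrho_\eta^\pm\|_{L^2(P_0)}^2\le2^{-(2\beta+d)L}.$$
*Then every averaging estimator with finite variance under $P_0$ satisfies*
$$\big|\mathbb E_\eta(\mathbb E_{P_\eta^+}T-\mathbb E_{P_\eta^-}T)\big|\le C\sqrt{\operatorname{Var}_{P_0}T}. \tag{22}$$
*Consequently, if the values of a target at $P^+_\eta$ and $P^-_\eta$ have a mean difference of absolute value at least $c\delta_n$, then every averaging estimator has maximal risk at least $c'\delta_n^2$ over these laws and $P_0$.*

*Proof.* Put $q_\eta^\pm=1+A_\eta S\pm B_\eta S'$, and let $\eta'$ be an independent copy of $\eta$. By orthogonality, the inner product of $q_\eta^\pm$ and $q_{\eta'}^\pm$ is $1+\Sigma_1+\Sigma_2$ when the superscripts agree, and $1+\Sigma_1-\Sigma_2$ otherwise. Here
$$\Sigma_1=\sum_{l\in I}\eta_l\eta_l'u_l,\qquad \Sigma_2=\sum_{l\in I}\eta_l\eta_l'v_l,$$
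with $0\le u_l\le C2^{-(2\beta+d)l}$ and $0\le v_l\le C2^{-(2\beta+d)(L-l)}$.

All mixed moments of $\Sigma_1$ and $\Sigma_2$ are nonnegative, and $k\sum_l(u_l+v_l)\to0$. Comparing power series and then telescoping gives
$$\begin{aligned}
\big\|\mathbb E_\eta\{(q_\eta^+)^{\otimes k}-(q_\eta^-)^{\otimes k}\}\big\|^2
&=2\,\mathbb E\{(1+\Sigma_1+\Sigma_2)^k-(1+\Sigma_1-\Sigma_2)^k\}\\
&\le4\,\mathbb E\{e^{k\Sigma_1}\sinh(k\Sigma_2)\}\\
&=2\Big\{\prod_l\cosh k(u_l+v_l)-\prod_l\cosh k(u_l-v_l)\Big\}\\
&\le Ck^2\sum_lu_lv_l\ \le\ Ck^2L\,2^{-(2\beta+d)L}.
\end{aligned}$$
Every one-observation factor has norm $1+O(n^{-c})$. Restoring the remainders therefore changes each $k$-fold product by at most $Ck\|\varrho_\eta^\pm\|$ in norm. By the choice of $L$, the difference between the two mixture densities of one batch has squared $L^2(P_0^{\otimes k})$ norm at most $Ck/n=C/M$.

This difference has mean zero. The left side of (22) is thus at most
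$$CM^{-1/2}\sum_i\sqrt{\operatorname{Var}_{P_0}T_i}\le C\sqrt{\operatorname{Var}_{P_0}T}.$$
If $\mathcal R^2$ is the maximal risk, all biases are at most $\mathcal R$. Hence $c\delta_n\le(2+C)\mathcal R$, which proves the last claim. ∎

### A.1 Proof of Theorem 1

The function $\{f_X-f_X(0)\}\{m-m(0)\}$ is a polynomial without constant term plus $O(|x|^{\beta+\min(\beta,1)})$. Its integral against $W_H$ is therefore $O(H^{\beta+c})$. In addition, $\int W_Hf_X=f_X(0)+O(H^\beta)$ and $\int W_Hm=m(0)+O(H^\beta)$. It follows that
$$\frac{\nu}{\int W_Hf_X}=\int W_Hm+O(H^{\beta+c})=\int W_Hm+o(r_n). \tag{23}$$

In the analysis of (10), we may assume $k\le\Lambda_n^2$. Otherwise we apply the argument to the sub-batches, which contain at least half of the data. Truncating the geometric series at $\lceil4R^2\log n\rceil$ causes an error $O(1/n)$.

Apply Lemmas 7 and 8 to each $U_{i,D}/C_1$. Sum the biases over $D$, and use Minkowski's inequality for the second moments. This gives
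$$\Big|\mathbb E\widehat m_i^{\,\rm w}-\frac\nu{\int W_Hf_X}\Big|\le Ce_nh^\beta+O(1/n),\qquad 
\operatorname{Var}\Big(\frac1M\sum_i\widehat m_i^{\,\rm w}\Big)\le\frac{Ce_nth^\beta}M=\frac{Ce_n}{nh^d}.$$

In part (i), $e_n$ is bounded and $H\asymp h$, so the claim follows from (23). In part (ii), $e_n\to0$. The average of the $\widehat m_i^{\,\rm w}$ then estimates $\int W_Hm$ with mean square error $o(r_n^2)$, and Lemma 10 completes the proof. ∎

### A.2 Proof of Theorem 2

(i) Let $P_0$ correspond to $(f_X,m,\sigma)=(1,0,1)$, and let $P_\eta^\pm$ correspond to
$$f_X=1+A_\eta,\qquad m=\pm\frac{B_\eta}{1+A_\eta},\qquad\sigma=1.$$
For small $c_0$, these laws belong to $\mathcal P(F)$. By Assumption 4, their densities have the form required in Lemma 11, with $S=1$, $S'=S_1(Y)$ and
$$\|\varrho_\eta^\pm\|^2\le C\int|B_\eta|^{2+2\delta}\le C2^{-(1-\epsilon_2)(2\beta+2\beta\delta+d)L}.$$
This meets the condition of the lemma when $\epsilon_2$ is small. By (21) with $\phi(v)=1/(1+v)$, the mean difference of the targets is $-2\delta_n\{1+o(1)\}$. This proves (11).

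(ii) Pass to a subsequence with $k\le C\Lambda_n$, so that $\delta_n\ge cr_n$. Suppose that $T$ has the oracle property. The averaging estimator
$$T^0=\frac1n\sum_{i,j}K_h(X_{ij})\psi_F(Y_{ij})$$
equals $\widetilde m$ under $P_0$. By (22), the two mixture means of $T-T^0$ differ by $o(r_n)$.

Since $\mathbb E_\eta A_\eta=\mathbb E_\eta B_\eta=0$, each mixture mean of $T^0$ is bounded in absolute value by $Ch^{-d/2}\max_\eta\|\varrho_\eta^\pm\|=o(r_n)$. The two mixture means of $T$ therefore also differ by $o(r_n)$.

Under $P_\eta^\pm$, however, $m$ is constant on $|x|\le2^{-(1-\epsilon_1)L-1}$, which eventually contains the support of $K_h$. The oracle property then gives $\mathbb ET=m(0)+o(r_n)$, uniformly over these laws. Hence $\delta_n=o(r_n)$, a contradiction. ∎

### A.3 Proof of Theorem 3

Replace (10) by the batch mean of
$$\sum_{l:\,2^lh\le1}\xi_l/f_X(X).$$
By Lemma 7, the global average of these statistics estimates $\int W_Hm$ with bias at most $C\bar w_nh^\beta$ and variance at most $C\bar w_n/(nh^d)$. Taking $H\asymp h$ proves (i). If $k\to\infty$, take $H\asymp h(\log k)^{1/(4\beta)}$, so that $\bar w_n\to0$. Adding (6) and applying Lemma 10 gives the oracle property.

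For necessity, suppose that $k$ is bounded along a subsequence and that $T$ has the oracle property. For $|\mu|\le1$, let $P_\mu$ have $m\equiv\mu$ and $\sigma\equiv1$, and put
$$T^\mu=\frac1n\sum_{i,j}K_h(X_{ij})\psi_F(Y_{ij}-\mu).$$
Then $\operatorname{Var}_{P_\mu}(T-T^\mu)=o(r_n^2)$.

Suppose that $c_\mu=\int\min\{f(y),f(y-\mu)\}dy>0$. Under a law $Q$, let $X$ have density $f_X$, and let $Y$ be independent of $X$ with density $\min\{f(y),f(y-\mu)\}/c_\mu$. The law of a batch under $Q$ is at most $c_\mu^{-k}$ times its law under either $P_0$ or $P_\mu$. Variances add over batches, so $\operatorname{Var}_Q(T^0-T^\mu)=o(r_n^2)$. On the other hand,
$$\operatorname{Var}_Q(T^0-T^\mu)=\frac{f_X(0)\int K^2+o(1)}{nh^d}\,\mathbb E_Q\{\psi_F(Y)-\psi_F(Y-\mu)\}^2+O(1/n).$$
Thus, for every $|\mu|\le1$, we have $\psi_F(y)=\psi_F(y-\mu)$ for almost every $y$ with $f(y)f(y-\mu)>0$.

By Fubini's theorem, $\psi_F$ is almost everywhere constant on each component of $\{f>0\}$. But $\psi_Ff=-V_F\{(1+b_Fy)f\}'$ integrates to zero on each component. So $\psi_F=0$, which contradicts $\mathbb E\psi_F^2=V_F>0$. ∎

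### A.4 Proof of Theorem 4

(i) By using sub-batches, we may assume $k\le\Lambda_n^2$. By analyticity and compactness, there is $C_2\ge1$ with the following property. At every $\vartheta\in\Theta$, the Taylor coefficients satisfy $|G_\alpha(\vartheta)|\le C_2^{|\alpha|+1}$, and the series represents $G$ within sup-distance $1/(2C_2)$.

Split half of a batch into groups of a large fixed size. Take the coordinatewise median of the group means of $\Delta_0(X)Z$, and let $\check\theta$ be a nearest point of $\Theta$. For small $h_0$, (14) and the Chebyshev and Hoeffding inequalities give
$$\mathbb P\{|\check\theta-\theta(0)|_\infty>1/(8C_2)\}\le Ce^{-ck}.$$

Condition on a pilot outside this exceptional event. For each coordinate $j$, consider the sequence
$$2C_2\{\Delta_l(X)Z_j-\check\theta_j1\{l=0\}\},\qquad l\ge0 .$$
For small $h_0$, (14) and (15) show that it is an expansion of $2C_2\{\theta_j(0)-\check\theta_j\}$, with $\rho=1/2$ and $w_l=1$. On the other half of the batch, use (9) to construct an estimator $U_\alpha$ of each monomial in these numbers, with $U_0=1$. The machine reports
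$$\sum_{|\alpha|\le2\log n}G_\alpha(\check\theta)(2C_2)^{-|\alpha|}U_\alpha .$$
The coefficients are absolutely summable, and the truncation error is $O(1/n)$. Lemma 8 gives conditional bias $O(h^\beta)$ and conditional second moment $O(h^{-d}/k)$.

On the exceptional event, the same sequences become expansions after division by a fixed constant. The conditional second moment is then at most $n^C$. Since $k/\log n\to\infty$, this event contributes less than any power of $1/n$ to the bias and to the second moment. Averaging over machines proves (i).

(ii) Choose a unit vector $v$ with $v^\top\nabla^2G(\theta^0)v\ne0$. Under $P_0$, let $X$ be uniform and let $Z=\theta^0+vS$, where $S$ is an independent uniform sign. Define
$$dP_\eta^\pm/dP_0=1+(A_\eta\pm B_\eta)S.$$
These laws belong to $\mathcal Q$ and have $\theta=\theta^0+v(A_\eta\pm B_\eta)$.

Put $\phi(s)=G(\theta^0+sv)$. The two targets differ by
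$$2B_\eta(0)\phi'(A_\eta(0))+O(|B_\eta(0)|^3).$$
The remainder is $O(2^{-3\beta L/2})=o(\delta_n)$. By (21), the mean difference is $2\delta_n\{\phi''(0)+o(1)\}$, and Lemma 11 applies.

For a binary response, the same proof works with $Z$ Bernoulli of mean $\theta^0$ under $P_0$ and $S=(Z-\theta^0)/\{\theta^0(1-\theta^0)\}$. ∎

### A.5 Proof of Corollary 5

For $Z=(1,Y,Y^2)$, we have $\theta=f_X\cdot(1,m,m^2+\sigma^2\mathbb E\varepsilon^2)$. The quantile is an analytic function of $\theta(0)$ near the compact set of its possible values. Theorem 4(i), with a larger class radius, gives the upper bound.

For the lower bound, let $X$ be uniform. Let $Y$ be standard normal and independent of $X$ under $P_0$. Under $P^\pm_\eta$, let
$$Y\mid X=x\ \sim\ N\big(v(x),1-v(x)^2\big),\qquad v=A_\eta\pm B_\eta .$$
These laws belong to $\mathcal P(F)$, with $\sigma=\{2(1-v^2)/\pi\}^{1/2}$.

The second-order effects of the mean and the variance cancel, so the density ratio is $1+vY+O(|v|^3)$ in $L^2(N(0,1))$. Thus $\|\varrho^\pm_\eta\|^2\le C2^{-\epsilon_1(6\beta+d)L}$. Since $\beta>d/2$, this meets the condition of Lemma 11 when $\epsilon_1$ is close to $1/2$.

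The target is $v+\Phi^{-1}(\tau)\sqrt{1-v^2}$ at $v=v(0)$. Its second derivative at zero is $-\Phi^{-1}(\tau)\ne0$. The proof ends as in Theorem 4(ii). ∎

### A.6 Proof of Theorem 6

(i) Since $K_0(x)|x|^\beta=K_0(x)-K_0(x)^2$, the bias of (4) on $\mathcal P'_n$ is at most $h^\beta(1-\int K_0^2/\int K_0)$ in absolute value. By Lindeberg's theorem, its stochastic term is asymptotically normal, uniformly over $\mathcal P_n'$, with standard deviation
$$\frac{\{V_F\int K_0^2/(nh^d)\}^{1/2}}{\int K_0}.$$
Both error probabilities are therefore at most $\Phi(-z)+o(1)$, and the same holds for any estimator with the oracle property.

For the lower bound, take $m^\pm=\pm h^\beta K_0(\cdot/h)$ and $\sigma^\pm=1+b_Fm^\pm$. Both laws eventually belong to $\mathcal P_n'$. By Assumption 3, the law of $v+(1+b_Fv)\varepsilon$ is differentiable in quadratic mean at $v=0$, with information $1/V_F$. Moreover, $\sup|m^+|\to0$ and $\sum_{i,j}m^+(X_{ij})^2\to z^2V_F$ in probability.

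By local asymptotic normality, the two log-likelihood ratios against $(m,\sigma)=(0,1)$ are $\pm zZ_n-z^2/2+o_p(1)$, with $Z_n$ asymptotically standard normal. The Neyman–Pearson lemma gives
$$\mathbb P^+(T_n\le0)+\mathbb P^-(T_n>0)\ge2\Phi(-z)-o(1),$$
which proves the claim.

(ii) Fix $q\in(p',p)$. Choose sample sizes with $n_{l+1}\ge2n_l$ and $n_1$ large. Let $X$ be uniform and independent of $Y$. For a sign sequence $\eta$, let $Y$ have the mixture law
$$\Big(1-\sum_ln_l^{-1}\Big)N(0,1)+\sum_ln_l^{-1}N\big(\eta_ln_l^{1/q},n_l^{2/q}\big).$$
This law has a finite moment of order $p'$. The functional $f\mapsto\int(1+y^2)f'^2/f$ is convex and is bounded uniformly over the components, so Assumption 3 holds after standardization. The constant functions $m=\sum_l\eta_ln_l^{1/q-1}$ and $\sigma=\mathbb E|Y-m|$ satisfy Assumption 1 when $n_1$ is large.

Draw the signs independently and uniformly. With probability at least $1/4$, a sample of size $n_l$ contains no observation from component $l$. On this event, the sample is independent of $\eta_l$ given the other signs. Therefore
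$$\mathbb E_\eta\,\mathbb P_\eta\big(|T_{n_l}-m(0)|\ge n_l^{1/q-1}\big)\ge1/8 .$$
By the reverse Fatou lemma, there is a fixed $\eta$ for which these probabilities have limit superior at least $1/8$. Since $r_n=n^{1/p-1}=o(n^{1/q-1})$, the error is not $O_p(r_n)$. ∎
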